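# When Quantile Partial Correlation Vanishes: The Limits of Variable Screening for Growth-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward screening by quantile partial correlation (QPC) learns about a candidate predictor through the observations strictly below the current quantile fit. This paper asks when there are none, so that every sample QPC is exactly zero. For $n$ independent Gaussian observations and $q$ conditioning predictors, this happens precisely when $n\tau$ is below a random threshold. Throughout the range $1\ll q\ll n$, the threshold is asymptotic to
$$\frac{q}{2\log q}\left(1+\sqrt{\frac{\log n}{\log(n/q)}}\right).$$
We also bound the probability of this event from below at every sample size. As a consequence, forward selection cannot recover a model with more than about $2n\tau\log(n\tau)$ predictors, however strong the signal. For $\beta$-mixing Gaussian series with $n\tau$ fixed, we find the exact limiting probability of selecting the true model. At $n\tau=2$ with $s$ active predictors it is at most $s!/2^{s(s-1)/2}$. Counting zero residuals as tail observations removes this ceiling.

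**Keywords:** variable screening; quantile partial correlation; extreme regression quantiles; growth-at-risk.

## 1 Introduction

Growth-at-risk (GaR), the conditional 5% quantile of GDP growth, has been a standard measure of downside risk since Adrian, Boyarchenko, and Giannone (2019). It must be estimated from short samples with many candidate predictors. Chen and Lee (2022, 2024) choose among the candidates by forward selection with the QPC of Li, Li, and Tsai (2015), following Ma, Li, and Tsai (2017). Their 2022 application has $\tau=0.05$, 243 predictors, and windows of 40 to 100 quarters. The nominal number of tail observations, $k=n\tau$, is therefore between 2 and 5.

The sample QPC correlates a candidate with the indicator of a negative residual. A quantile regression with an intercept and $q$ predictors passes through $q+1$ observations, and the indicator does not count them. As $q$ grows, interpolated observations take the place of negative residuals. When no negative residual is left, every candidate has sample QPC zero. We call such a step *blind*. When does a step become blind, and what does this do to the screening procedure?

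The existing theory of QPC keeps $\tau$ fixed and does not meet this question. The literature on extreme regression quantiles, including Portnoy and Jurečková (1999), Knight (2001), and Chernozhukov (2005), gives limit laws for the coefficients in fixed dimension. Our question turns out to concern the *first breakpoint* of the regression quantile process. Portnoy (1991) bounds the number of breakpoints, and Jurečková (2016) describes the weights that determine the extreme one. In growing dimension, Bakhshi, Ostrowski, and Tikhomirov (2024) find the optimal value of a closely related random linear program, whereas we need its largest dual coordinate. Bai, Mei, Wang, and Xiong (2021) and Gibbs, Cherian, and Candès (2025) study coverage, and the latter also dual variables, at fixed $\tau$ with $q$ proportional to $n$. We know of no earlier work that locates the first breakpoint in growing dimension or derives the success probability of QPC screening.

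This paper gives three answers for Gaussian data. First, the probability of a blind step is at least the probability that $q+1$ random arcs of length $1/k$ cover a circle of unit circumference. This holds at every sample size and limits the size of the models that forward selection can recover. Second, we find the first breakpoint with its sharp constant whenever $1\ll q\ll n$. Third, for dependent data with $k$ fixed, we compute the limiting probability of correct selection. The formula shows that the convention for a zero residual decides whether the procedure is consistent. It also leads to a failure of sure screening along the whole selection path.

Several ingredients are borrowed. Replacing a fixed ray by a uniformly random one is standard for random linear programs (Borgwardt, 1987). The Poisson approach to extreme regression quantiles is that of Knight and Chernozhukov. Our computation with the Poisson limit is modeled on the one for Poisson–Delaunay cells (Schneider and Weil, 2008). Edelsbrunner, Garber, and Saghafian (2024) prove related deterministic identities for simplices with a given number of points inside their circumspheres.

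Section 2 sets up the procedure. Section 3 contains the results, first for independent and then for mixing data. Section 4 evaluates them at GaR sample sizes, and Section 5 concludes. The lemmas are proved in the appendix.

We write $\rho_\tau(u)=u(\tau-1(u<0))$, $\psi_\tau(u)=\tau-1(u<0)$, and $[m]=\{1,\dots,m\}$. The Euclidean norm is $\|\cdot\|$, the standard normal density and distribution function are $\phi$ and $\Phi$, and $C,c$ are positive constants that may change from line to line.

## 2 Model and QPC screening approach

We observe $\{Y_{i+1},X_i\}_{i=1}^n$ with $X_i\in\mathbb R^p$, and assume $1<k=n\tau<n$. All regressions include an intercept. For $S\subset[p]$ with $|S|=q$, let $\hat\ell_S$ be the affine function minimizing $\sum_i\rho_\tau(Y_{i+1}-\ell(X_{i,S}))$. For $S=\emptyset$ we take the $\lceil k\rceil$-th smallest response. Put
$$h_i=1\big(Y_{i+1}<\hat\ell_S(X_{i,S})\big),\qquad N_S=\sum_i h_i .$$

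Let $X_j\in\mathbb R^n$ be the $j$-th predictor, $P_S$ the projection onto the span of the constant and the predictors in $S$, and $\hat\sigma_j^2=\|(I-P_S)X_j\|^2/n$. The values of $\psi_\tau$ at the residuals are $\tau-h_i$, and least squares residuals sum to zero. The sample QPC is therefore
$$\widehat{qpcor}_\tau(Y_{i+1},X_{i,j}\mid X_{i,S})=\frac{-T_j}{n\sqrt{\tau(1-\tau)}},\qquad T_j=\frac{h^T(I-P_S)X_j}{\hat\sigma_j}.\tag{1}$$

**Algorithm 1** (Ma, Li, and Tsai, 2017; Chen and Lee, 2022). Start from $S_1=\emptyset$. For $m=1,\dots,D$, obtain $S_{m+1}$ by adding to $S_m$ the index $j\notin S_m$ with the largest $|T_j|$ given $S_m$. We break ties uniformly at random.

The final model is chosen from the path $S_1\subset S_2\subset\cdots$. If $M_*$ is the set of $s$ active predictors, exact selection by any stopping rule requires $S_{s+1}=M_*$.

We describe the fit through linear programming duality. Given points $(x_i,u_i)\in\mathbb R^q\times\mathbb R$ and a target $\mu\in\mathbb R^q$, a *certificate of mass $k$* consists of an affine function $\ell$ and weights $a_i\in[0,1]$ such that:

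1. $\sum_i a_i(1,x_i)=k(1,\mu)$.
2. $a_i=1$ if $u_i<\ell(x_i)$, and $a_i=0$ if $u_i>\ell(x_i)$.
3. Exactly $q+1$ points lie on the graph of $\ell$. Their $x_i$ are affinely independent and their weights lie in $(0,1)$.

For the sample, the points are $(X_{i,S},Y_{i+1})$ and $\mu=\bar X_S$. The numbers $1-a_i$ are then the regression rank scores of Gutenbrunner and Jurečková (1992).

## 3 Theory of QPC in the tail

### 3.1 Independent observations

**Assumption 3.1.** The vectors $(Y_{i+1},X_i)$ are i.i.d. Gaussian with a nonsingular covariance matrix.

**Remark 1.** Nothing is assumed about sparsity, signal strength, or the correlation among predictors. The dimension $p$ may exceed $n$.

**Lemma 1.** *(a) A configuration of points has at most one certificate of a given mass. The function $\ell$ in a certificate for the sample is the unique quantile regression fit.*

*(b) Under Assumption 3.1, fix $S$ with $1\le q\le n-2$ and $q<p$. For each mass in $(0,n)$, a certificate exists almost surely. Let $\lambda=(\lambda_1,\dots,\lambda_{q+1})$ be the nonzero weights of the certificate of mass 1, and put $k_*=1/\max_i\lambda_i$. Almost surely, the following are equivalent: $k<k_*$; $N_S=0$; the sample QPC of every $j\notin S$ is zero.*

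Thus $k_*/n$ is the first breakpoint of the regression quantile process. Geometrically, the downward ray from the sample mean leaves the convex hull of the data through a facet, and $\lambda$ lists the barycentric coordinates of the exit point.

Put $d=q+1$. After an affine change of coordinates that preserves $\lambda$, the points $Z_i=(X_{i,S},Y_{i+1})$ are standard Gaussian in $\mathbb R^d$. Let $L$ be the distance from $\bar Z$ to the hyperplane of the exit facet. Write $r^2=\|\lambda\|^2-1/d$ and $v^2=1/d-1/n$.

**Lemma 2.** *Under the conditions of Lemma 1(b), $(\lambda,L)$ is distributed as a marginal of the probability measure proportional to*
$$(L^2+Q)^{-d/2}\,d\lambda\;\nu(dL)\;\mathsf P(dR,dG),\qquad Q=\|rRe_1+vG\|^2.\tag{2}$$
*Here $d\lambda$ is Lebesgue measure on the simplex and $\nu$ is a finite measure on $(0,\infty)$. Under $\mathsf P$, the variables $R\ge0$ and $G$ are independent, with $R^2\sim\chi^2_{d+1}$ and $G\sim N(0,I_q)$.*

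**Lemma 3.** *Let $d\to\infty$, $z\to\infty$, and $Az^2\to1$. Let $x$ have density proportional to $e^{-A\|x\|^2/2}$ on $\{x\in[0,\infty)^d:\sum_i x_i=d\}$. If $y>0$ solves $y+y^2/(2z^2)=\log d$, then $\max_i x_i/y\to1$ in probability.*

Let $b_q(k)$ be the probability that $q$ uniform points cut $[0,k]$ into pieces that are all shorter than 1. By the formula of Fisher (1929) and Stevens (1939),
$$b_q(k)=\sum_{0\le j<k}(-1)^j\binom{q+1}{j}\Big(1-\frac jk\Big)^q .$$
It is positive exactly when $q+1>k$.

**Theorem 1.** *Under Assumption 3.1, for every $n$ and every fixed $S$ with $1\le q\le n-2$ and $q<p$,*
$$P\big(\text{the sample QPC of every } j\notin S\text{ is zero}\big)\ \ge\ b_q(k)\ \ge\ 1-(q+1)(1-1/k)^q .$$

*Proof.* The function $x\mapsto(L^2+\|x\|^2)^{-d/2}$ is symmetric and has convex superlevel sets. By Anderson's (1955) inequality, its mean at $x=rRe_1+vG$, taken over $G$, is nonincreasing in $r$. Lemma 2 then shows that $\lambda$ has density $g(\|\lambda\|^2)$ relative to the uniform law on the simplex, with $g$ nonincreasing.

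Now let $\lambda$ be uniform, with ordered coordinates $\lambda_{(1)}\ge\dots\ge\lambda_{(d)}$ and $\lambda_{(d+1)}=0$. The numbers $\delta_j=j(\lambda_{(j)}-\lambda_{(j+1)})$ are again uniform on the simplex. Their partial sums $F_1,\dots,F_q$ are therefore the order statistics of $q$ independent uniform variables. Since $\lambda_{(i)}=\sum_{j\ge i}\delta_j/j$, summation by parts gives
$$\max_i\lambda_i=\frac1d+\sum_{j=1}^q\frac{F_j}{j(j+1)},\qquad \|\lambda\|^2=\sum_{j,l}\frac{\delta_j\delta_l}{\max(j,l)}=\frac1d+\sum_{j=1}^q\frac{F_j^2}{j(j+1)}.$$

Both $1(\max_i\lambda_i<1/k)$ and $g(\|\lambda\|^2)$ are thus nonincreasing functions of independent uniform variables. By Harris's (1960) inequality they are nonnegatively correlated. Hence $P(k<k_*)\ge b_q(k)$, and Lemma 1 gives the first inequality. The second is a union bound over the $q+1$ pieces. ∎

Lemma 5 below shows that the first inequality becomes an equality as $n\to\infty$ with $q$ and $k$ fixed. It is therefore the best bound depending only on $q$ and $k$. It also applies to the data-dependent path of Algorithm 1, as follows.

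**Corollary 1.** *Under Assumption 3.1, let $M$ be any fixed set of $s\ge2$ predictors. For every integer $f\ge0$ with $s+f\le\min(n-1,p)$,*
$$P(M\subset S_{s+f+1})\le s(s+f)\,p^f\,(1-1/k)^{s-1}+\frac{f+1}{p-s-f+1}.$$
*In particular, $P(S_{s+1}=M_*)\to0$ if $k\to\infty$, $p-s\to\infty$, and $(2+\varepsilon)k\log k\le s<n$ for some fixed $\varepsilon>0$.*

*Proof.* The last member of $M$ must enter at one of the steps $s,\dots,s+f$. The conditioning set at that step consists of $s-1$ members of $M$ and at most $f$ other predictors. There are at most $sp^f$ such sets. By Theorem 1, each fails to be blind with probability at most $(s+f)(1-1/k)^{s-1}$. At each of the $f+1$ steps, a blind draw picks the missing member with probability at most $1/(p-s-f+1)$. ∎

**Theorem 2.** *Under Assumption 3.1, let $S$ be nonrandom with $q<p$, $q\to\infty$, and $n/q\to\infty$. Then*
$$k_*=(1+o_p(1))\,\frac{q}{2\log q}\left(1+\sqrt{\frac{\log n}{\log(n/q)}}\right).$$

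*Proof.* Put $z=\sqrt{2\log(n/d)}$, which tends to infinity.

*Step 1: $L/z\to1$ in probability.* Fix $\varepsilon\in(0,1)$ and $d$ of the points. The unit normal of their hyperplane is independent of their centroid and of the other points. So the signed distance of the hyperplane from the origin is $N(0,1/d)$. The probability that some facet has distance above $(1+\varepsilon)z$ is at most
$$2(en/d)^d\,(n/d)^{-d(1+\varepsilon)^2}\to0 .$$

For large $n$ we have $1-\Phi((1-\varepsilon)z)\ge(d/n)^{1-\varepsilon}$. The probability that some facet has signed distance below $(1-\varepsilon)z$ along its outer normal is then at most
$$2\binom nd\Phi((1-\varepsilon)z)^{n-d}\le2\exp\{d\log(en/d)-(n-d)(d/n)^{1-\varepsilon}\}\to0 .$$
Since $E\|\bar Z\|^2=d/n\to0$, the claim follows.

*Step 2: $r^2=O_p(1/d)$ and $Q=O_p(1)$ under (2).* The density of $\lambda$ is nonincreasing in $r$. Hence $Er^2$ is at most the mean of $\|\lambda\|^2$ under the uniform law, which is $2/(d+1)$. Given $(\lambda,L)$, the weight in (2) decreases in $Q$. Therefore $E(Q\mid\lambda,L)\le(d+1)r^2+qv^2$, and $EQ\le3$.

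*Step 3: a mixture representation.* Let $V\sim\chi^2_d$ be independent of everything else, and put $t=V/(L^2+Q)$. Steps 1 and 2 give $t=(1+o_p(1))d/z^2$. Adjoining $t$ replaces the weight in (2) by $t^{d/2-1}e^{-t(L^2+Q)/2}dt$. Integrating out $G$ leaves
$$t^{d/2-1}e^{-tL^2/2}(1+tv^2)^{-q/2}\,e^{-t'r^2R^2/2}\,dt,\qquad t'=\frac{t}{1+tv^2}.$$

Since $tv^2\le t/d=o_p(1)$, we have $t'=(1+o_p(1))d/z^2$, and so $t'r^2=o_p(1)$. Given $(t,L,\lambda)$, the variable $(1+t'r^2)R^2$ is $\chi^2_{d+1}$. Hence $R^2=(1+o_p(1))d$.

Given $(t,L,R)$, the vector $x=d\cdot\lambda$ has the law in Lemma 3, with $A=t'R^2/d^2=(1+o_p(1))/z^2$.

*Step 4: conclusion.* Applying Lemma 3 conditionally on $A$ gives $k_*=d/\max_ix_i=(1+o_p(1))d/y$, where
$$y=z\big(\sqrt{2\log n}-z\big)=\frac{2z\log d}{z+\sqrt{2\log n}} .$$
Replacing $d$ by $q$ changes $d/y$ by a factor $1+o(1)$. ∎

**Remark 2.** If $k=n^\theta$ with $0<\theta<1$, blindness sets in at
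$$q\sim\frac{2\sqrt{1-\theta}}{1+\sqrt{1-\theta}}\;k\log k .$$
At the customary maximal model size $q=n/\log n$, the critical quantile level is asymptotic to $\frac12(\log n)^{-3/2}(\log\log n)^{-1/2}$. It tends to zero, so there is no conflict with theory at fixed $\tau$. But it does so only logarithmically.

### 3.2 Mixing processes

We now fix $k$ and follow the algorithm exactly. We compare three rules for the value of $h_i$ at the $q+1$ interpolated observations. In each case $T_j$ is defined by (1), and $K(S)=(\sum_ih_i)^2/\sum_ih_i^2$, with $0/0=0$.

| Rule | $h_i$ at a zero residual | $K(S)$ |
|---|---|---|
| strict (Algorithm 1) | $0$ | $N_S$ |
| rank score | $a_i$ | $k^2/\sum_i a_i^2$ |
| weak | $1$ | $N_S+q+1$ |

For $S=\emptyset$, the single interpolated observation has weight $k-\lceil k\rceil+1$. Since $a_i^2\le a_i$, and by the Cauchy–Schwarz inequality,
$$N_S<k\le \frac{k^2}{\sum_ia_i^2}\le N_S+q+1.\tag{3}$$

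**Assumption 3.2.** $\tau=k/n$ with $k>1$ fixed. For a fixed $s$, the process $W_i=(Y_{i+1},X_{i,1},\dots,X_{i,s})$ is stationary and Gaussian, has a nonsingular covariance matrix, and is $\beta$-mixing with $\beta(m)\le Ce^{-cm}$. The conditional variance of $Y_{i+1}$ given $X_{i,[s]}$ and $\{W_l\}_{l<i}$ is positive.

**Assumption 3.3.** The predictors with $j>s$ are stationary Gaussian series with positive variances, independent of each other and of $\{W_i\}$. Their lag-$m$ autocorrelations are bounded in absolute value by $Ce^{-cm}$. Moreover, $p\to\infty$ and $\log p/\log n\to\gamma\in[0,\infty)$.

**Assumption 3.4.** The active set is $M_*=[s]$. Let $\varrho_{j|S}$ be the ordinary partial correlation of $Y_{i+1}$ and $X_{i,j}$ given $X_{i,S}$. For each $q<s$, the number $\varrho_q=|\varrho_{q+1|[q]}|$ is positive and exceeds $|\varrho_{j|[q]}|$ for all $q+1<j\le s$.

**Remark 3.** Assumption 3.2 allows lagged responses and serially correlated errors. Assumption 3.4 labels the active predictors in the order of population forward selection and excludes ties. For example, take $Y_{i+1}=\sum_{j\le s}\theta^jX_{i,j}+\theta^{s+1}\varepsilon_{i+1}$ with independent standard normal variables and $0<\theta<1$. Then $\varrho_q^2\ge1-\theta^2$ for every $q$.

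For $S\subset[s]$, let $\eta_i^S$ be the standardized population residual of $Y_{i+1}$ on $X_{i,S}$. For each distinct residual $\eta$, write $W_i$ as an affine function of $(\eta_i,\xi_i)$, where $\xi_i\sim N(0,I_s)$ is independent of $\eta_i$. Define $c_n$ by $n\Phi(-c_n)=1$, and set
$$U_i=n\phi(c_n)(\eta_i+c_n),\qquad \Pi_n=\sum_{i\le n}\delta_{(\xi_i,U_i)} .$$

**Lemma 4.** *Under Assumption 3.2:*

*(a) The processes $\Pi_n$ of the distinct residuals converge jointly to independent Poisson processes with intensity $e^u\,du\,N(0,I_s)(d\xi)$.*

*(b) For all $H,\varepsilon>0$ there is a compact set outside which the region $\{u\le H(1+\|\xi\|)\}$ contains a point with probability at most $\varepsilon$. This holds for every $n$ and for the limit.*

*(c) For each $H$, the smallest gap between distinct times with $U_i\le H$ tends to infinity in probability.*

Cut $[0,k]$ at $q$ uniform points into lengths $l_0,\dots,l_q$. Put $N_q=\sum_i(\lceil l_i\rceil-1)$ and $w_i=l_i-\lceil l_i\rceil+1$. Define $K_q$ as $N_q$, as $k^2/(N_q+\|w\|^2)$, or as $N_q+q+1$, for the strict, rank score, and weak rule respectively. Note that $P(N_q=0)=b_q(k)$.

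**Lemma 5.** *Under Assumption 3.2 and any of the three rules, the variables $K(S)$, $S\subset[s]$, converge jointly in law, and the limit of $K(S)$ has the law of $K_{|S|}$. When the sets are grouped by their residual $\eta^S$, the limits for different groups are independent. At the observations on or below the fit, $\|\xi_i\|+|U_i|=O_p(1)$.*

**Lemma 6.** *Under Assumptions 3.2 and 3.3 and any of the three rules, fix $S\subset[s]$. On the event $h\ne0$,*
$$\frac{|T_j|}{c_n\|h\|}=|\varrho_{j|S}|\sqrt{K(S)}+o_p(1)\quad(j\in[s]\setminus S),\qquad \max_{j>s}\frac{|T_j|}{c_n\|h\|}=\sqrt\gamma+o_p(1).$$

**Theorem 3.** *Let Assumptions 3.2–3.4 hold, and use any of the three rules. Suppose that $P(\varrho_q^2K_q=\gamma,\ K_q>0)=0$ for every $q<s$. Then*
$$\lim_{n\to\infty}P(S_{s+1}=M_*)=\prod_{q=0}^{s-1}P\big(\varrho_q^2K_q>\gamma\big).$$

*Proof.* Let $j_q$ be the index selected from the conditioning set $[q]$, and let $E_q=\{\varrho_q^2K([q])>\gamma\}$. We claim that
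$$P(E_q,\ j_q\ne q+1)\to0,\qquad P(E_q^c,\ j_q\le s)\to0.\tag{4}$$

If $h=0$, then $E_q$ fails and $j_q$ is a uniform draw. That draw is active with probability $O(1/p)$.

If $h\neq0$, then $1\le K([q])\le k+q+1$. By Lemma 5 and the hypothesis, $\varrho_q^2K([q])$ is bounded away from $\gamma$ in probability on this event. By Lemma 6 and Assumption 3.4, with probability tending to one, predictor $q+1$ beats every other active predictor, and it beats all inactive ones exactly when $E_q$ holds. This proves (4).

By induction on $q$, the events $\{S_{s+1}=M_*\}$ and $\bigcap_{q<s}E_q$ differ by an event of vanishing probability. Because each $\varrho_q$ is positive, the residuals of $\emptyset,[1],\dots,[s-1]$ have strictly decreasing variances before standardization, so they are distinct. Lemma 5 then gives the product. ∎

For the strict and weak rules, the hypothesis of Theorem 3 holds whenever no $\gamma/\varrho_q^2$ is a positive integer.

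**Corollary 2.** *Assume the conditions of Theorem 3.*

*(a) Under the strict rule the limit is at most $\prod_{q<s}(1-b_q(k))$, with equality if $\gamma<\min_q\varrho_q^2$. This ceiling is below one exactly when $s>k$. For $k=2$ it equals $s!/2^{s(s-1)/2}$.*

*(b) The limit is one under the rank score rule if $\gamma<k\varrho_q^2$ for all $q<s$. It is one under the weak rule if $\gamma<\max(k,q+1)\varrho_q^2$ for all $q<s$. The weak rule has the largest limit of the three.*

*Proof.* For (a), the event $\varrho_q^2N_q>\gamma$ requires $N_q\ge1$, and is equivalent to it when $\gamma<\varrho_q^2$. Also $1-b_q(2)=(q+1)/2^q$. Part (b) follows from (3), which also holds for the limit variables. ∎

Sure screening asks only that $M_*$ be contained in the last set of the path. One might hope that later steps make up for a blind one. The next theorem shows that, with probability bounded away from zero, they do not. Put
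$$t_J=\sum_{m\ge J}(m+1)(1-1/k)^m=k(J+k)(1-1/k)^J .$$

**Theorem 4.** *Use the strict rule, and let Assumption 3.1 and the conditions of Theorem 3 hold. Let $D\to\infty$ with $D\le n-1$ and $D=o(p)$. For every $J$ with $1\le J<s$,*
$$\liminf_{n\to\infty}P(M_*\not\subset S_{D+1})\ge(1-t_J)\prod_{q<J}P(\varrho_q^2N_q>\gamma).$$
*The right side is positive if $t_J<1$ and $\gamma<(\lceil k\rceil-1)\min_{q<J}\varrho_q^2$.*

*Proof.* Consider an unbroken run of blind steps starting from $[J]$. We may generate its draws from an independent uniform ordering $\pi_1,\pi_2,\dots$ of $\{J+1,\dots,p\}$. The probability that one of $\pi_1,\dots,\pi_D$ is active is $O(D/p)\to0$. We condition on an ordering for which none is active.

Let $B_m=[J]\cup\{\pi_1,\dots,\pi_{m-J}\}$, and let $F_R$ be the event that $B_J,\dots,B_R$ are all blind. On $\{S_{J+1}=[J]\}\cap F_{D-1}$, the algorithm never selects predictor $J+1$.

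Fix $R\ge J$. Theorem 1 gives $P(F_R)\ge1-t_J$ and $P(F_R\setminus F_{D-1})\le t_{R+1}$. By (4), the event $\{S_{J+1}=[J]\}$ agrees asymptotically with $\bigcap_{q<J}E_q$.

Append the predictors $\pi_1,\dots,\pi_{R-J}$ to $W_i$. The law of the enlarged process, after standardization, does not depend on which inactive predictors were drawn. The sets $B_J,\dots,B_R$ share the residual $\eta^{[J]}$, which differs from $\eta^{[q]}$ for every $q<J$. By Lemma 5, $F_R$ is asymptotically independent of $\bigcap_{q<J}E_q$. This gives the stated bound less $t_{R+1}$, and we let $R\to\infty$.

Finally, $N_q=\lceil k\rceil-1$ with positive probability, which proves the last assertion. ∎

**Remark 4.** Take the model of Remark 3 with $k=3$, $\theta=1/2$, $p=n$, $D=\lfloor n/\log n\rfloor$, and $s$ a large constant. Algorithm 1 misses an active predictor with probability bounded away from zero. After replacing $1(u<0)$ by $1(u\le0)$ in $\psi_\tau$, it finds exactly $M_*$ in its first $s$ steps with probability tending to one.

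## 4 Numerical implications for growth-at-risk

Table 1 evaluates Theorem 1 at $\tau=0.05$ for the quarterly windows of Chen and Lee (2022). The entries come from the formula for $b_q(k)$ and are rounded down. They are valid lower bounds at these sample sizes under Assumption 3.1.

**Table 1: Lower bound on the probability that every sample QPC is zero**

| $n$ | $k$ | $q=3$ | $q=4$ | $q=6$ | $q=8$ | $q=10$ | $q=15$ | $q=20$ |
|---|---|---|---|---|---|---|---|---|
| 40 | 2 | 0.500 | 0.687 | 0.890 | 0.964 | 0.989 | 0.999 | 0.999 |
| 60 | 3 | 0.037 | 0.135 | 0.414 | 0.654 | 0.810 | 0.963 | 0.993 |
| 80 | 4 | 0 | 0.003 | 0.073 | 0.238 | 0.434 | 0.789 | 0.933 |
| 100 | 5 | 0 | 0 | 0.003 | 0.039 | 0.134 | 0.492 | 0.765 |

With 40 quarters, conditioning on three given predictors makes the next step blind at least half the time. For $s=6$ and $k=2,3,4,5$, the asymptotic ceilings in Corollary 2 are about $0.022$, $0.606$, $0.971$, and $0.9997$. For $s=10$ they are about $10^{-7}$, $0.014$, $0.387$, and $0.866$.

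In floating-point arithmetic, an interpolated residual may be returned as a tiny number of either sign. Software can then report nonzero QPCs at a blind step, with a ranking determined by rounding error. Identifying the interpolated observations from the optimal basis and applying the weak rule avoids this.

These figures concern Gaussian models with an intercept. We have not reanalyzed the FRED data and make no claim about the particular variables selected from them.

## 5 Conclusion

In the tail, the sample QPC stops carrying information once the conditioning set has of order $n\tau\log(n\tau)$ members. For Gaussian data we located this transition sharply, bounded its probability at every sample size, and computed its effect on forward selection under mixing. The obstruction comes from discarding the interpolated observations, and counting them restores consistency under the conditions of Corollary 2. We leave open non-Gaussian designs, the best constant in Corollary 1, and a version of Theorem 3 with $s\to\infty$.

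## A Proofs

### A.1 Proof of Lemma 1

(a) For an affine function $\ell'$, put $J(\ell')=\sum_i(\ell'(x_i)-u_i)_+-k\ell'(\mu)$. If $(\ell,a)$ is a certificate, then
$$J(\ell')\ge\sum_ia_i(\ell'(x_i)-u_i)-k\ell'(\mu)=-\sum_ia_iu_i=J(\ell).$$
Equality forces $\ell'(x_i)=u_i$ at the $q+1$ points with fractional weights, so $\ell'=\ell$. Affine independence then determines the weights. For the sample, $J$ differs from the quantile loss by a constant.

(b) Linear programming duality provides $(\ell,a)$ satisfying conditions 1 and 2. Almost surely, no hyperplane contains $q+2$ sample points, and any $q+1$ of the $X_{i,S}$ are affinely independent. It remains to exclude that $a$ has at most $q$ fractional entries.

In that case $a-\tau\mathbf 1$ is nonzero and orthogonal to $\mathbf 1$. It lies in one of finitely many nonrandom subspaces of dimension at most $q$, determined by which entries equal 0 and which equal 1. Condition 1 says that the $q\times n$ matrix of centered predictors annihilates it. But that Gaussian matrix is almost surely injective on each such subspace.

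The certificate of mass 1 has no point below its graph. If $k<k_*$, multiplying its weights by $k$ gives a certificate of mass $k$ with $N_S=0$. Conversely, dividing the weights of such a certificate by $k$ gives the certificate of mass 1, so $k<k_*$.

If $N_S=0$, all QPCs vanish by (1). If $N_S\ge1$, then $h$ is nonzero and vanishes at the $q+1$ interpolated points, so $(I-P_S)h\ne0$. Given the response and the predictors in $S$, the vector $X_j$ has a density. Hence $T_j\neq0$ almost surely. ∎

### A.2 Proof of Lemma 2

List the coordinates of $\lambda$ in the order of their observation indices. By rotation invariance, we may replace the downward direction by an independent uniform direction. By exchangeability, it suffices to consider the facet with vertices $Z_1,\dots,Z_d$, at the cost of a constant factor.

Let $F$ be the event that these points span a facet. Let $\Delta$ be the $q$-volume of the parallelepiped spanned by the vectors $Z_i-Z_d$, $i\le q$. Given the data, the ray exits through this facet with coordinates in $d\lambda$ with probability proportional to the solid angle
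$$1_F\,\Delta\,L\,\Big\|\sum_{i\le d}\lambda_iZ_i-\bar Z\Big\|^{-d}\,d\lambda.\tag{5}$$

Fix $\lambda$ with $r>0$. Choose an orthonormal basis $u_1,\dots,u_q$ of the vectors in $\mathbb R^d$ with zero sum, with $ru_1=\lambda-\mathbf 1/d$. The vectors $G_l=\sum_{i\le d}u_{l,i}Z_i$ are independent and standard Gaussian. They are independent of the centroid $Z_0=d^{-1}\sum_{i\le d}Z_i$ and of $Z_{d+1},\dots,Z_n$. Moreover,
$$\sum_{i\le d}\lambda_iZ_i-\bar Z=rG_1+(Z_0-\bar Z),\qquad Z_0-\bar Z\sim N(0,v^2I_d).$$

Condition on $G_1,\dots,G_q$, and let $\mathcal E$ be their span. The pair $(1_F,L)$ is determined by the components of $Z_0,Z_{d+1},\dots,Z_n$ normal to $\mathcal E$. Its law does not depend on the conditioning or on $\lambda$. The component of $Z_0-\bar Z$ in $\mathcal E$ is independent of this pair and equals $vG$, with $G$ standard Gaussian on $\mathcal E$.

Choose coordinates on $\mathcal E$ in which $G_1=Re_1$. The squared norm in (5) is then $L^2+Q$. Finally, $\Delta=\sqrt d\,R\,\Delta'$, where $\Delta'$ is the volume spanned by the projections of $G_2,\dots,G_q$ onto $G_1^\perp$ and is independent of $R$. The factor $R$ changes the law of $R^2$ from $\chi^2_d$ to $\chi^2_{d+1}$. Taking expectations in (5) gives (2), with $\nu(dL)=L\,P(F,\,L\in dL)$. ∎

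### A.3 Proof of Lemma 3

Let $f(u)\propto e^{-\mu u-Au^2/2}$ on $(0,\infty)$, with $\mu$ chosen so that the mean is one. As $A\to0$, the parameter $\mu$, the normalizing constant, and the variance all tend to one. The vector $x$ is an i.i.d. sample from $f$ conditioned to have sum $d$.

A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ everywhere and at least $1/(8\sigma)$ at its mean (Lovász and Vempala, 2007, Lemma 5.5). Convolutions of $f$ are log-concave. So any $m=\lceil d/2\rceil$ coordinates of $x$ have joint density at most
$$\prod_{i\le m}f(x_i)\,\frac{\sup f^{*(d-m)}}{f^{*d}(d)}\le C\prod_{i\le m}f(x_i).$$

We have $f(u+1)\le\int_u^\infty f\le f(u)/\mu$. Hence, for $u\to\infty$,
$$-\log\int_u^\infty f=(1+o(1))\Big(u+\frac{u^2}{2z^2}\Big).$$
Note that $y\to\infty$. At $u=(1+\varepsilon)y$ the tail is at most $d^{-1-\varepsilon+o(1)}$, and a union bound gives $P(\max_ix_i>u)\to0$. At $u=(1-\varepsilon)y$ the tail is at least $d^{-1+\varepsilon-o(1)}$. Therefore $P(\max_ix_i\le u)\le C(1-d^{-1+\varepsilon/2})^m\to0$. ∎

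### A.4 Proof of Lemma 4

The function $\log\Phi$ is concave and has slope $n\phi(c_n)\sim c_n$ at $-c_n$. Together with Mills' ratio, this gives
$$nP(U_i\le u)\le e^u,\qquad nP(U_i\le u)\to e^u.\tag{6}$$
The expected number of points in $\{u\le H(1+\|\xi\|)\}$ outside $\{\|\xi\|\le R,\ |u|\le H(1+R)\}$ is thus at most
$$E\big[e^{H(1+\|\xi\|)};\|\xi\|>R\big]+e^{-H(1+R)} .$$
This tends to zero as $R\to\infty$, which proves (b).

Distinct residuals at the same time have correlation below one. So do any two residuals at different times, by the conditional variance condition in Assumption 3.2. The correlations tend to zero with the lag, so all are at most some $\bar\varrho\in[0,1)$. Apply the Gaussian tail bound to the sum of the two residuals, using $c_n^2\sim2\log n$. For some $\delta\in(0,1)$ and all large $n$, uniformly over such pairs,
$$P(U\le H,\ U'\le H)\le n^{-2/(1+\bar\varrho)+o(1)}\le n^{-1-\delta}.\tag{7}$$
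A union bound proves (c).

For (a), view the processes as one process on a disjoint union of copies of $\mathbb R^s\times\mathbb R$. Let $\mathcal A$ be a finite union of bounded rectangles, with limiting intensity $\Lambda$. By Kallenberg's theorem (Resnick, 1987, Proposition 3.22), it suffices that the expected number of points in $\mathcal A$ tends to $\Lambda$ and the probability of no point tends to $e^{-\Lambda}$. The first limit follows from (6).

For the second, use the standard blocking argument, with blocks of length $m=\lfloor n^{\delta/2}\rfloor$ separated by gaps of length $\lceil\log^2n\rceil$. The expected number of points from the gaps tends to zero. Treating the blocks as independent costs at most $n\beta(\lceil\log^2n\rceil)\to0$. By (7) and Bonferroni's inequalities, a block contributes a point with probability $m\Lambda/n+o(m/n)$. There are $(1+o(1))n/m$ blocks, and the second limit follows. ∎

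### A.5 Proof of Lemma 5

For $S=\emptyset$, the weights are nonrandom and agree with the definition of $(N_0,w)$. Tightness follows from Lemma 4.

Let $q\ge1$. The standardized vector $X_{i,S}$ is independent of $\eta_i^S$, so it equals $x_i=O_S\xi_i$ for a matrix $O_S$ with orthonormal rows. By affine equivariance, we may look for a certificate for the points $(x_i,U_i)$ with target $\bar x$. The limit points form a Poisson process with intensity $\phi_q(x)e^u\,dx\,du$, where $\phi_q$ is the $N(0,I_q)$ density. The limit target is $0$.

*The limit problem.* For $\ell(x)=\alpha+\theta^Tx$, put $\Lambda=e^{\alpha+\|\theta\|^2/2}$. Then $\phi_q(x)e^{\ell(x)}=\Lambda\phi_q(x-\theta)$. The number of points below $\ell$ is therefore Poisson with mean $\Lambda$, and their locations are independent $N(\theta,I_q)$.

Let $f\geq 0$ be a symmetric function of the $q+1$ fractional weights $w$, vanishing outside $(0,1)^{q+1}$. We sum $f(w)$ over certificates with $m$ points below the graph, and compute the mean by the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4).

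Write the locations of the points on the graph as $\theta+\tilde x_0,\dots,\theta+\tilde x_q$, and those below as $\theta+\tilde y_1,\dots,\theta+\tilde y_m$. Let $\mathcal D$ be the determinant with rows $(1,\tilde x_i)$. Changing variables from the $q+1$ heights to $(\alpha,\theta)$ has Jacobian $|\mathcal D|$, and $d\alpha=d\Lambda/\Lambda$. The mean is
$$\frac{1}{(q+1)!\,m!}\int_0^\infty\Lambda^{q+m}e^{-\Lambda}d\Lambda\;\cdot\;E\Big[|\mathcal D|\int f(w)\,d\theta\Big],$$
where the $\tilde x_i$ and $\tilde y_j$ are independent standard Gaussian vectors, and $w$ solves
$$\sum_iw_i=k-m,\qquad \sum_iw_i\tilde x_i+\sum_j\tilde y_j=-k\theta .$$

These equations give $d\theta=k^{-q}|\mathcal D|\,dw_1\cdots dw_q$. Expanding the determinant gives $E\mathcal D^2=(q+1)!$. The mean is therefore
$$\frac{(q+m)!}{m!\,k^q}\int_{\sum_i w_i=k-m}f(w)\,dw_1\cdots dw_q.\tag{8}$$

The lengths $l_i$ defining $(N_q,w)$ have constant density $q!/k^q$. There are $\binom{m+q}{q}$ vectors of integer parts with sum $m$. Hence (8) equals $E[f(w);N_q=m]$. Summing over $m$ shows that the expected number of certificates is one. By Lemma 1(a) there is at most one. So there is almost surely exactly one, and it has the required law.

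*Passage to the limit.* By Lemma 4(a), the ergodic theorem, and Skorokhod's representation, we may assume that all the processes $\Pi_n$ converge almost surely and that $\bar\xi\to0$.

Given $\varepsilon>0$, choose $H$ so that the limit certificate has $|\alpha|,\|\theta\|<H$ with probability at least $1-\varepsilon$. Take the compact set from the proof of Lemma 4(b). Almost surely no limit point lies on its boundary, so the finitely many points of $\Pi_n$ inside it converge to those of the limit.

Let $\ell_n$ interpolate the $q+1$ points that converge to the points on the limit graph. Then $\ell_n\to\ell$, and every other point in the compact set eventually stays on its side of the graph. The weights solving condition 1 converge to the limit weights, so they eventually lie in $(0,1)$. Except with probability $2\varepsilon$, neither process has a point outside the compact set with $u\le H(1+\|\xi\|)$, so all outside points lie above the graphs.

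We thus obtain a certificate for the sample, with the same $m$ and with convergent weights, outside an event of probability at most $3\varepsilon+o(1)$. Its points on or below the graph lie in the compact set. This proves convergence and tightness. The limit for $S$ is a function of the Poisson process attached to $\eta^S$, which gives the independence. ∎

### A.6 Proof of Lemma 6

Let $I$ be the set of times on or below the fit. With probability tending to one, $|I|\le k+q+1$. By Lemma 5, uniformly on $I$, we have $\eta_i=-c_n+o_p(1)$ and $\|\xi_i\|+\|X_{i,S}\|=O_p(1)$.

Let $j\in[s]\setminus S$. The standardized population residual of $X_{i,j}$ on $X_{i,S}$ is $\varrho_{j|S}\eta_i$ plus a linear function of $\xi_i$. The least squares coefficients and $\hat\sigma_j$ are consistent by the ergodic theorem. So, uniformly on $I$, the entries of $(I-P_S)X_j/\hat\sigma_j$ equal $-(\varrho_{j|S}+o_p(1))c_n$. Since $\sum_ih_i=\|h\|\sqrt{K(S)}$, the first claim follows.

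For $j>s$, standardize $X_j$ and condition on $\{W_i\}$. Then $X_j\sim N(0,\Gamma_j)$ independently over $j$, and the operator norms of the $\Gamma_j$ are bounded. Put $g=(I-P_S)h$.

The sample Gram matrix converges and $h$ is supported on $I$, so $\|P_Sh\|=O_p(n^{-1/2})\|h\|$. By Lemma 4(c), the gaps between the times in $I$ diverge. Therefore $g^T\Gamma_jg=(1+o_p(1))\|h\|^2$ uniformly in $j$. The maximum of $p-s$ independent absolute standard normal variables is $(1+o_p(1))\sqrt{2\log p}$, so
$$\max_{j>s}|g^TX_j|=(1+o_p(1))\|h\|\sqrt{2\log p}.$$

Finally, $\sqrt n\,\hat\sigma_j$ is a $C$-Lipschitz function of a standard Gaussian vector, and its second moment is $n-O(1)$. Gaussian concentration gives $P(|\hat\sigma_j-1|>\varepsilon)\le2e^{-cn\varepsilon^2}$ for large $n$. As $\log p=o(n)$, we have $\hat\sigma_j\to1$ uniformly in $j>s$. The second claim follows from $c_n^2\sim2\log n$. ∎

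## References

Adrian, T., N. Boyarchenko, and D. Giannone (2019): "Vulnerable growth," *American Economic Review*, 109, 1263–1289.

Anderson, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Bai, Y., S. Mei, H. Wang, and C. Xiong (2021): "Understanding the under-coverage bias in uncertainty estimation," *Advances in Neural Information Processing Systems*, 34.

Bakhshi, M., J. Ostrowski, and K. Tikhomirov (2024): "On the optimal objective value of random linear programs," arXiv:2401.17530.

Borgwardt, K. H. (1987): *The Simplex Method: A Probabilistic Analysis*. Springer.

Chen, H., and J. H. Lee (2022): "A variable screening approach for growth-at-risk prediction," working paper.

Chen, H., and J. H. Lee (2024): "Predictive quantile regression with high-dimensional predictors: The variable screening approach," arXiv:2410.15097.

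Chernozhukov, V. (2005): "Extremal quantile regression," *Annals of Statistics*, 33, 806–839.

Edelsbrunner, H., A. Garber, and M. Saghafian (2024): "On spheres with $k$ points inside," arXiv:2410.21204.

Fisher, R. A. (1929): "Tests of significance in harmonic analysis," *Proceedings of the Royal Society A*, 125, 54–59.

Gibbs, I., J. J. Cherian, and E. J. Candès (2025): "Correcting the coverage bias of quantile regression," arXiv:2511.00820.

Gutenbrunner, C., and J. Jurečková (1992): "Regression rank scores and regression quantiles," *Annals of Statistics*, 20, 305–330.

Harris, T. E. (1960): "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Jurečková, J. (2016): "Averaged extreme regression quantile," *Extremes*, 19, 41–49.

Knight, K. (2001): "Limiting distributions of linear programming estimators," *Extremes*, 4, 87–103.

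Last, G., and M. Penrose (2017): *Lectures on the Poisson Process*. Cambridge University Press.

Li, G., Y. Li, and C.-L. Tsai (2015): "Quantile correlations and quantile autoregressive modeling," *Journal of the American Statistical Association*, 110, 246–261.

Lovász, L., and S. Vempala (2007): "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 30, 307–358.

Ma, S., R. Li, and C.-L. Tsai (2017): "Variable screening via quantile partial correlation," *Journal of the American Statistical Association*, 112, 650–663.

Portnoy, S. (1991): "Asymptotic behavior of the number of regression quantile breakpoints," *SIAM Journal on Scientific and Statistical Computing*, 12, 867–883.

Portnoy, S., and J. Jurečková (1999): "On extreme regression quantiles," *Extremes*, 2, 227–243.

Resnick, S. I. (1987): *Extreme Values, Regular Variation, and Point Processes*. Springer.

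Schneider, R., and W. Weil (2008): *Stochastic and Integral Geometry*. Springer.

Stevens, W. L. (1939): "Solution to a geometrical problem in probability," *Annals of Eugenics*, 9, 315–320.
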